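# Monotone and Deterministic Circuits for Cumulative Distribution Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

The succinctness of a probabilistic circuit (PC) depends on whether it may use negative weights and on whether it must be deterministic. For smooth, decomposable PCs computing a probability mass function (PMF), each restriction has an exponential cost. We ask what they cost when the PC computes the cumulative distribution function (CDF). We show that both become free once each binary variable is masked by independent random bits, kept as additional variables, although masking does not help PMF circuits. Every PC with negative weights is then simulated, with polynomial overhead and exponentially small error, by a deterministic, nonnegative PC computing a CDF. We then show that without masking, nonnegative PCs for CDFs lie strictly between nonnegative and unrestricted PCs for PMFs, with both gaps as large as $\mathrm{poly}(n)$ versus $2^n/\mathrm{poly}(n)$. Finally, when each bit is recoded as a single real variable, negative weights can be removed exactly and with linear overhead, but determinism remains a restriction.

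## 1 Introduction

Smooth, decomposable probabilistic circuits (PCs) all support efficient marginalization, but they differ widely in the distributions they express compactly. *Deterministic* PCs can be exponentially larger than *monotone* PCs, whose parameters need only be nonnegative. These in turn can be exponentially larger than *signed* PCs, which may subtract [de Colnet and Mengel, 2021; Leland and Choi, 2025]. The second gap motivates models such as squared circuits [Loconte et al., 2024].

This hierarchy concerns circuits that compute a probability mass or density function (PMF or PDF). Broadrick et al. [2024a] proposed computing the cumulative distribution function (CDF) instead. They showed that the two choices are interchangeable, adding to the equivalences between semantics found by Broadrick et al. [2024b] and Agarwal and Bläser [2024]. However, passing from a CDF to a PMF takes differences, so it need not preserve monotonicity. In this paper we ask how much subtraction is hidden in that step. What can a monotone, or even deterministic, circuit express when its output is read as a CDF?

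Our main result is that, up to a simple recoding, it can express everything a signed circuit can. The recoding attaches independent random bits to each variable and uses them to decide whether to flip it. This leaves the hierarchy of PMF circuits intact, since conditioning on the new bits undoes it. For CDF circuits the hierarchy collapses: deterministic monotone circuits simulate all signed circuits (Theorem 1).

Next we compare the models with no recoding. We find distributions on $n$ bits whose CDF is a nonnegative mixture of polynomially many products, while monotone PMF circuits need size $\Omega(2^n/n^3)$ to reach a prescribed total variation error, however close to one (Theorem 2). This also sharpens the comparison between signed and monotone PMF circuits. To our knowledge, the largest previous gap was $2^{\Omega(n)}$, for exact computation [Cavalar et al., 2025; Gonçalves and Zuidberg Dos Martires, 2026], following a similar gap for general arithmetic circuits [Chattopadhyay et al., 2021]. For a fixed partition of the variables into two parts, a gap that tolerates approximation goes back to Ambainis et al. [2003].

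Finally, we recode each bit as one finite discrete or continuous variable, which removes negative weights at linear cost. We also find that the classical Farlie–Gumbel–Morgenstern copulas already separate monotone CDF circuits from monotone PDF circuits.

## 2 Background on circuits

**Definition 1.** A *circuit* in $n\ge2$ variables is a rooted directed acyclic graph of leaves, product nodes and sum nodes. A leaf computes a real function of one variable. A product node multiplies its two children, and a sum node $v$ adds its children $u$ with real weights $w_{vu}$. The *scope* of a node is the set of variables below it. We always require that the root have full scope, that the children of a sum node have equal scopes (*smoothness*), and that the children of a product node have disjoint scopes (*decomposability*). The *size* is the number of edges.

**Definition 2.** A circuit is *monotone* if its weights and leaf functions are nonnegative. It is *deterministic* if, on every input, each sum node has at most one nonzero child. We say *signed* when neither property is required.

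Monotonicity refers only to signs. In particular, both standard indicator leaves $x_i$ and $\bar x_i=1-x_i$ are allowed.

The *absolute mass* $W$ of a circuit over binary variables is its value after replacing each weight by its absolute value and each leaf $l$ by $|l(0)|+|l(1)|$. A circuit for a PMF has $W\ge1$. If the size is $s$ and all parameters have magnitude at most $B\ge 2$, then $\log W=O(s\log B)$.

We use the following standard operations.

**Fact 1.**

1. Applying a linear map to every leaf of a variable applies that map to the output, in that variable.
2. Fixing variables, flipping binary variables and scaling by a positive constant preserve monotonicity and determinism, and do not increase the size.
3. Multiplying by the indicator of a Hamming weight $|x|=j$ preserves monotonicity and increases the size by a factor $O(n^2)$.

For the last item, one keeps a copy of each node for every Hamming weight of its scope. Throughout, *distance* means total variation distance,
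$$d(f,q)=\tfrac12\sum_x|f(x)-q(x)|=1-\sum_x\min\{f(x),q(x)\}.$$

## 3 Cumulative Distribution Functions

A distribution on $\{0,1\}^n$ with PMF $f$ has CDF $F(x)=\sum_{y\le x}f(y)$, where $\le$ is elementwise. Inclusion-exclusion gives $f=\Delta F$, where
$$\Delta F(x)=\sum_{y\le x}(-1)^{|x|-|y|}F(y).$$
The operator $\Delta$ acts on each variable separately, sending a leaf with values $(l(0),l(1))$ to one with values $(l(0),l(1)-l(0))$. By Fact 1, signed circuits for $f$ and for $F$ have the same minimum size, and a monotone circuit for $f$ gives a monotone circuit for $F$.

In the other direction, $\Delta$ turns the leaf $\bar x_i$ into $(-1)^{x_i}$. Write $\chi_S(x)=(-1)^{\sum_{i\in S}x_i}$ and $\hat f(S)=\sum_xf(x)\chi_S(x)$, so that $f=2^{-n}\sum_S\hat f(S)\chi_S$. Then
$$F(x)=2^{-n}\sum_{S\subseteq[n]}\hat f(S)\prod_{i\in S}\bar x_i\prod_{i\notin S}(1+x_i).\tag{1}$$
If the coefficients $\hat f(S)$ are nonnegative, this is a monotone circuit, however much cancellation occurs in the expansion of $f$.

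## 4 Masked Binary Variables

**Definition 3 (Masking).** Let $X$ be a random vector in $\{0,1\}^n$. Let $R_1,\dots,R_n$ be i.i.d. strings in $\{0,1\}^m$, independent of $X$, and let $\pi:\{0,1\}^m\to\{0,1\}$. The vector of $n(m+1)$ bits with blocks
$$Y_i=(X_i\oplus\pi(R_i),\,R_i)$$
is a *masking* of $X$, with *padding* $R$.

Each $X_i$ can be decoded from its own block. Masking does not make a PMF easier to represent, even approximately.

**Proposition 1.** *Suppose a circuit of size $s$ computes a PMF $q$ within distance $\theta\le1$ of a masking of $X$. Then a circuit of size at most $s$ computes a PMF within distance $\min\{2\theta,\ 1-(1-\theta)^2/2\}$ of $X$. It is monotone or deterministic if the first circuit is.*

*Proof.* Let $f$ be the PMF of $X$ and $\nu$ that of $R$. For each padding $r$ with $q(r)>0$, let $q_r$ be the conditional law of the decoded vector under $q$. By Fact 1, each $q_r$ has a circuit of the required kind. The triangle inequality gives $\sum_rq(r)\,d(f,q_r)\le2\theta$. Also, two applications of Cauchy–Schwarz give
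$$1-\theta\le\sum_r\sqrt{\nu(r)q(r)}\sum_x\sqrt{f(x)q_r(x)}\le\max_r\sqrt{2\,(1-d(f,q_r))},$$
using $fq_r=\min\{f,q_r\}\max\{f,q_r\}$. Take the $q_r$ closest to $f$. ∎

For CDF circuits, masking removes both restrictions of Definition 2.

**Theorem 1.** *Let the PMF of $X$ be computed by a signed circuit of size $s$ and absolute mass $W$, and let $0<\varepsilon<1$. Then some distribution within distance $\varepsilon$ of a masking of $X$ has a CDF computed by a deterministic monotone circuit with indicator leaves. The size of this circuit and the length of the padding are polynomial in $s$, $\log W$ and $\log(1/\varepsilon)$.*

Conversely, by Proposition 1, any CDF circuit within distance $\varepsilon$ of a masking of $X$ yields a signed PMF circuit of no larger size within distance $2\varepsilon$ of $X$. So no larger class than signed circuits can be simulated.

The proof, given in Appendix A, starts from two known ideas. A signed model can be written as a sampler that outputs a sign with each sample, as in quasiprobability simulation [Pashayan et al., 2015]. A circuit becomes deterministic when the choices at its sum nodes are supplied as inputs [Peharz et al., 2017]. We read those choices from the padding and arrange for inclusion-exclusion to average over them.

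The difficulty is that the PMF has $2^n$ Fourier terms, and a deterministic circuit cannot add them. We give their cumulative sums disjoint supports, so that only one is present at any input. This creates negative mass, which must be covered without losing determinism and without adding much total mass. The two functions in Figure 1 make this possible.

| $t$ | 000 | 100, 010, 001 | 110 | 101, 011 | 111 |
|---|---|---|---|---|---|
| $g$ | 1 | 1 | 0 | 0 | 0 |
| $c$ | 1 | 1 | 2 | 0 | 0 |
| $\Delta g$ | 1 | 0 | −1 | −1 | 2 |
| $\Delta c$ | 1 | 0 | 1 | −1 | 0 |

**Figure 1.** Two functions of three bits. On the support of $c$ we have $\Delta c=|\Delta g|$, yet $\sum|\Delta c|=4$ while $\sum|\Delta g|=6$. Taking products makes the ratio exponentially small.

## 5 Unmasked Binary Variables

We now keep the variables fixed. Every PMF on $n$ bits has a monotone circuit of size $O(2^n)$, so the following lower bound is within a factor $O(n^3)$ of the largest possible.

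**Theorem 2.** *Fix $0<\varepsilon<1$. For all large $n$ there is a PMF $f$ on $\{0,1\}^n$ with the following properties.*

1. *All $\hat f(S)$ are nonnegative, those with $|S|=1$ vanish, and at most $n^{O(\log(2/\varepsilon))}$ are nonzero. Hence (1) is a monotone circuit of polynomial size for the CDF.*
2. *Every monotone circuit computing a PMF within distance $1-\varepsilon$ of $f$ has size $\Omega(2^n/n^3)$, where the constant depends on $\varepsilon$.*

The distribution is an even power of a sum of randomly chosen parities. The lower bound uses a weighted form of the method of Gashkov and Sergeev [2012], who treat polynomials whose support contains no large rectangle. The proof is in Appendix A.

Combining the two theorems separates deterministic CDF circuits from all monotone PMF circuits.

**Corollary 1.** *Fix $0<\varepsilon<1$. There is a family of distributions on $N$ bits whose CDFs have deterministic monotone circuits of polynomial size, while monotone PMF circuits within distance $1-\varepsilon$ need size $2^{N^{\Omega(1)}}$.*

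*Proof.* Take $f$ from Theorem 2 with parameter $\varepsilon^2/8$. Its Fourier expansion is a signed circuit of polynomial size and absolute mass. Apply Theorem 1 with error $\varepsilon/2$, obtaining a distribution on $N=\mathrm{poly}(n)$ bits. A PMF within $1-\varepsilon$ of it is within $1-\varepsilon/2$ of the masking. Proposition 1 then gives a PMF within $1-\varepsilon^2/8$ of $f$, with no increase in circuit size. ∎

The same lower bound shows that masking cannot be omitted from Theorem 1, even if determinism is dropped.

**Proposition 2.** *For all large $n$ there is a distribution on $\{0,1\}^n$ with a signed PMF circuit of polynomial size, such that the CDF of every distribution within distance $2^{-n-3}$ of it needs monotone circuits of size $\Omega(2^n/n^6)$.*

*Proof.* Take $f$ from Theorem 2 with $\varepsilon=1/2$. For each Hamming weight $j$ of positive probability, let $f_j$ be $f$ conditioned on $|x|=j$. By Fact 1, each $f_j$ has a signed circuit of polynomial size. On inputs of weight $j$, the CDF of $f_j$ equals $f_j$.

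Suppose each $f_j$ is within $2^{-n-3}$ of a distribution with a monotone CDF circuit of size $s$. That circuit differs from $f_j$ by at most $2^{-n-3}$ on each input of weight $j$. Restrict it to those inputs, and mix over $j$ with the probabilities of the weights. This gives a monotone circuit of size $O(n^3s)$ whose output is within $1/8$ of $f$ in $\ell_1$ norm. After normalization it is within distance $1/8$ of $f$, so $n^3s=\Omega(2^n/n^3)$. Some $f_j$ therefore has the stated property. ∎

## 6 Finite Discrete Variables

If only monotonicity is wanted, there is a cheaper recoding that adds no variables. We represent the two values of a bit by two distributions with nearly equal CDFs. Such distributions can still be easy to tell apart from a single sample.

**Lemma 1.** *Let the PMF of $X\in\{0,1\}^n$ have a signed circuit of size $s$ and absolute mass $W$, and put $\delta=1/(2nW)$. Let $G_0,G_1$ be univariate CDFs with $|G_0-G_1|\le\delta(G_0+G_1)$. Given $X$, draw each $Y_i$ independently from $G_{X_i}$. Then the CDF of $Y$ has a monotone circuit of size $O(s)$.*

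The proof, in Appendix A, adapts the observation of Hrubeš [2020] that a sufficiently small signed perturbation of a suitable positive polynomial can be computed without subtraction. Here the perturbation is small in the CDF but determines the whole law of $X$.

**Corollary 2.** *For $X$ as in Lemma 1 and $0<\varepsilon<1$, let $k=\lceil n^2W/\varepsilon\rceil$. There is a random vector $Y\in\{0,\dots,2k\}^n$ whose CDF has a monotone circuit of size $O(s)$, and such that $Y\bmod2=X$ with probability at least $1-\varepsilon$.*

*Proof.* Let $G_b$ put mass $\varepsilon/n$ on $0$ and spread the rest uniformly over the $k$ positive values of parity $b$. On $\{0,\dots,2k\}$ we have $|G_0-G_1|\le1/k$ and $G_0+G_1\ge2\varepsilon/n$, so Lemma 1 applies. ∎

The domain may be large, but each leaf is a linear combination of $G_0$ and $G_1$ and has a closed form.

## 7 Continuous Variables

For real variables the recoding can be made exact. In this section, leaves of PDF circuits are integrable, and leaves of CDF circuits have the form $l(y)=\int_{-\infty}^yl'(t)\,dt$ with $l'$ integrable. Replacing each $l$ by $l'$ turns a CDF circuit into a signed PDF circuit [Broadrick et al., 2024a].

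**Theorem 3.** *If the PMF of $X\in\{0,1\}^n$ has a signed circuit of size $s$, then $X$ is distributed as $(\pi(Y_1),\dots,\pi(Y_n))$ for a measurable $\pi:\mathbb R\to\{0,1\}$ and a continuous random vector $Y$ whose CDF has a monotone circuit of size $O(s)$. Conversely, if the CDF of $Y$ has a circuit of size $s$, then every such image of $Y$ has a signed PMF circuit of size $s$.*

*Proof.* Take $\delta$ from Lemma 1 and put $\rho=(1+\delta)^{-1/2}$. Let $I_b$ be the union of the intervals $(\rho^{j+1},\rho^j]$ over all $j\ge0$ of parity $b$. Let $G_b$ be the CDF of the uniform distribution on $I_b$. Since $I_1=\rho I_0$ and $\rho^2I_0\subseteq I_0$,
$$G_0(y)\le G_0(y/\rho)=G_1(y)\le G_0(y/\rho^2)\le\rho^{-2}G_0(y).$$
Thus $|G_0-G_1|\le\delta G_0$ and Lemma 1 applies. The sets $I_0$ and $I_1$ are disjoint, so we take $\pi$ to be the indicator of $I_1$.

For the converse, replace each leaf $l$ by $b\mapsto\int_{\pi^{-1}(b)}l'$. ∎

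Determinism cannot be added to Theorem 3. By the next proposition, $X$ would then have a small monotone PMF circuit, which Theorem 2 rules out.

**Proposition 3.** *If a deterministic monotone circuit of size $s$ computes the CDF of a continuous random vector, then a deterministic monotone circuit of size at most $s$ computes its PDF.*

*Proof.* Discard edges of weight zero. Each $l'$ vanishes almost everywhere on $\{l=0\}$, so we may take it to vanish there. Replace each $l$ by $l'$. By induction, each new node vanishes wherever the old one did, so the new circuit is deterministic. Replacing each $l'$ by $|l'|$ therefore takes the absolute value of the output, which is again the PDF. ∎

The leaves in Theorem 3 oscillate rapidly, but a separation needs only quadratic leaves. A Farlie–Gumbel–Morgenstern (FGM) copula is a CDF on $[0,1]^n$ of the form
$$\prod_{i=1}^ny_i\cdot\Big(1+\sum_{|S|\ge2}\theta_S\prod_{i\in S}(1-y_i)\Big).$$
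When all $\theta_S\ge0$, this is a monotone circuit with leaves $y_i$ and $y_i(1-y_i)$.

**Corollary 3.** *For all large $n$ there is an FGM copula with polynomially many nonzero parameters, all positive, whose PDF needs monotone circuits of size $\Omega(2^n/n^3)$.*

*Proof.* We use the representation of FGM copulas by binary vectors [Blier-Wong et al., 2022]. Take $f$ from Theorem 2 with $\varepsilon=1/2$, and consider the density
$$\sum_xf(x)\prod_i(2y_i)^{x_i}(2-2y_i)^{1-x_i}.$$
The $i$th factor integrates to $y_i+(-1)^{x_i}y_i(1-y_i)$, so the CDF is the FGM copula with $\theta_S=\hat f(S)$. The density is continuous and equals $2^nf$ at the vertices of the cube.

In a monotone circuit for it, replace each leaf $l$ by the pair $(\int_0^\eta l,\ \int_{1-\eta}^1l)$ and normalize. The resulting PMF tends to $f$ as $\eta\to0$, so Theorem 2 applies. ∎

## 8 Conclusion

We asked what monotone and deterministic circuits express when they compute a CDF. After masking, deterministic monotone circuits express everything that signed circuits do, up to exponentially small error. On the original binary variables, monotone CDF circuits lie between monotone and signed PMF circuits, and both gaps are nearly maximal. With one real variable per bit, monotonicity is free and determinism is not.

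The construction in Theorem 1 uses a great deal of padding and does not preserve structured decomposability. We leave open whether either can be improved. We also do not know whether, without any recoding, every signed circuit is within a small constant distance of a polynomial-size monotone CDF circuit. Proposition 2 excludes this only for exponentially small distances.

## A Proofs

### Proof of Theorem 1

Let $f$ be the PMF of $X$ and put $\eta=\varepsilon/3$.

**Step 1: a signed sampler.** Rewrite each leaf as $l(0)\bar x_i+l(1)x_i$, and split sum nodes so that each has at most two children. Delete edges of weight zero and nodes of absolute mass zero. This preserves $W$ and leaves $O(s)$ edges. Let $s'$ be the number of sum nodes and $W_v$ the absolute mass of the subcircuit at $v$.

Walk down from the root. At a product node enter both children, and at a sum node $v$ enter one child $u$, chosen with probability $|w_{vu}|W_u/W_v$. By smoothness and decomposability, the walk enters no node twice and reaches exactly one indicator for each variable. These indicators define an assignment $\zeta\in\{0,1\}^n$. Let $\sigma$ be the product of the signs of the weights used. Induction over the circuit gives $f(x)=W\,\mathbb E[\sigma\mathbf 1[\zeta=x]]$, and hence $\hat f(S)=W\,\mathbb E[\sigma\chi_S(\zeta)]$.

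Let $K$ be the least power of $3$ with $K\ge4^nW/\eta$, and put $d=\lceil\log_2(2s'K)\rceil$ and $b=s'd$. Give each sum node its own $d$ bits of a uniform *seed* $y\in\{0,1\}^b$. The node chooses a child by comparing these bits, read as a number, with a threshold. Each branching probability can be matched within $2^{-d}$, so the law of the walk moves by distance at most $s'2^{-d}\le1/(2K)$. The functions $\gamma_S(y)=W\sigma(y)\chi_S(\zeta(y))$ therefore satisfy
$$|\gamma_S|=W,\qquad|\mathbb E_y\gamma_S(y)-\hat f(S)|\le W/K.\tag{2}$$

**Step 2: the masking.** Let $k$ be the least integer with
$$\beta:=(b+1)(2/3)^k\le\eta/(2nK).$$
All of $\log K$, $b$ and $k$ are polynomial in $s$, $\log W$ and $\log(1/\varepsilon)$.

A block is a string $\xi=(e,t,p)$. Here $e$ is one bit, $t=(t_1,\dots,t_k)$ consists of $k$ triples of bits, and $p=(p_1,\dots,p_b)$ consists of $b$ groups of $k$ bits. The padding is $(t,p)$. Let $y(p)\in\{0,1\}^b$ list the parities of the groups. With $g$ and $c$ as in Figure 1 and $N=2\cdot6^k3^{bk}$, define
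$$\mu(\xi)=\frac{2^{|p|}}N\prod_j|\Delta g(t_j)|,\qquad\pi(t,p)=|p|+\#\{j:\Delta g(t_j)<0\}\pmod2.$$
Then $\mu$ is a probability distribution under which $e$, the triples and the bits of $p$ are independent, and $e$ is uniform. Draw each padding from its marginal under $\mu$. Writing $z_i$ for the bit $e\oplus\pi(t,p)$ decoded from block $\xi_i$, the masking of $X$ has PMF
$$f^*(\xi_1,\dots,\xi_n)=2^nf(z)\prod_i\mu(\xi_i).$$

Call a block *low* if $c(t_j)>0$ for all $j$. Any block below a low block is low. Call a block *good* if some $t_j=111$ and every group $p_j$ is nonzero, and *bad* otherwise. Low blocks are bad. Both notions depend only on the padding, and
$$\mu(\text{bad})\le(2/3)^k+b3^{-k}\le\beta.$$

**Step 3: functions of one block.** Define
$$J(\xi)=\frac{(1-e)(-1)^{|p|}}N\prod_jg(t_j),\qquad C(\xi)=\frac{K(1+e)3^{|p|}}N\prod_jc(t_j).$$
Both vanish unless $\xi$ is low. For any function $\psi$ of the seed, the definition of $\Delta$ gives
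$$\Delta\big[J\cdot\psi(y(p))\big](\xi)=(-1)^{e+\pi(t,p)}\mu(\xi)\cdot2^{-|p|}\sum_{p'\le p}\psi(y(p')).\tag{3}$$
If $\xi$ is good, every group of $p$ is nonzero. Then $y(p')$ is uniform for a uniform $p'\le p$, and the average in (3) equals $\mathbb E_y\psi(y)$.

Next, $\Delta C=K2^{|p|}\prod_j\Delta c(t_j)/N$. By Figure 1, $\Delta C=K\mu$ on low blocks, $\Delta C=0$ if some $t_j=111$, and $|\Delta C|\le K\mu$ everywhere.

Let $\kappa(t)$ be $0$ on low blocks, $1$ if some $t_j=111$, and $2K$ otherwise. Put
$$h(\xi)=\mu(\xi)\,\kappa(t)\,K^{\#\{j:\,p_j=0\}},\qquad H(\xi)=\sum_{\xi'\le\xi}h(\xi'),$$
$$A=H+C,\qquad a=\Delta A=h+\Delta C.$$
Then $H$ vanishes on low blocks. Checking the three cases in the definition of $\kappa$ gives
$$a=h=\mu\ \text{ on good blocks},\qquad a\ge K\mu\ \text{ on bad blocks},\qquad h\le2a\ \text{ everywhere}.\tag{4}$$
At the all-ones block,
$$H(\mathbf 1)\le\big(1+2K(2/3)^k\big)\big(1+K3^{-k}\big)^b\le\exp(2K\beta)\le\exp(\eta/n).\tag{5}$$

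**Step 4: the CDF.** For nonempty $S$, let $y_S$ be the seed $y(p)$ read from block $\min S$. Define
$$F=\eta\prod_iA(\xi_i)+\prod_iH(\xi_i)+\sum_{S\ne\emptyset}\gamma_S(y_S)\prod_{i\in S}J(\xi_i)\prod_{i\notin S}H(\xi_i).\tag{6}$$
Each term is a product of functions of single blocks, so (3) gives
$$\Delta F=\eta\prod_ia(\xi_i)+\sum_{S\subseteq[n]}\bar\gamma_S\,\chi_S(z)\prod_{i\in S}\mu(\xi_i)\prod_{i\notin S}h(\xi_i).\tag{7}$$
Here $\bar\gamma_\emptyset=1$. For $S\neq\emptyset$, $\bar\gamma_S$ is an average of values of $\gamma_S$, and it equals $\mathbb E_y\gamma_S(y)$ when block $\min S$ is good.

Fix an input and let $\Gamma\subseteq[n]$ index its good blocks. We compare the sum in (7) with
$$M=\prod_ih(\xi_i)\sum_{S\subseteq\Gamma}\hat f(S)\chi_S(z)=2^{|\Gamma|}\,\mathbb P[X_\Gamma=z_\Gamma]\prod_ih(\xi_i)\ \ge0.$$
For $S\subseteq\Gamma$, the corresponding terms differ by at most $(W/K)2^n\prod_ia(\xi_i)$, by (2) and (4). For $S\not\subseteq\Gamma$, the term in (7) is bounded in magnitude by the same quantity, because $\mu\le a/K$ on a bad block of $S$. Summing over all $S$, the total difference is at most $\eta\prod_ia(\xi_i)$. Hence
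$$\Delta F\ge M\ge0.$$

The all-ones block is not low, so by (5) the total mass of $\Delta F$ is $T=(1+\eta)H(\mathbf 1)^n\le\exp(2\eta)$. Thus $F/T$ is a CDF. When all blocks are good we have $M=f^*$, and this event has probability at least $1-n\beta\ge1-\eta$ under $f^*$. Therefore
$$\sum\min\{f^*,\Delta F/T\}\ge(1-\eta)\exp(-2\eta)\ge1-\varepsilon.$$

**Step 5: the circuit.** If no block is low, then $F=(1+\eta)\prod_iH(\xi_i)$. Otherwise $\prod_iH(\xi_i)=0$, and the only set $S$ that can contribute to (6) is the set of low blocks. Let $i_0$ be the first low block and $y$ its seed. Since $A=C$ on low blocks and $A=H$ on the others,
$$F=(\eta+W\lambda)\prod_iA(\xi_i),\qquad\lambda=\sigma(y)\prod_{i\text{ low}}(-1)^{\zeta_i(y)}\rho(\xi_i),\tag{8}$$
where on low blocks
$$\rho=J/C=K^{-1}(1-e)(-3)^{-|p|}\prod_jg(t_j).$$
The number $\lambda$ is $0$ or $\pm3^{-j}$ with $\log_3K\le j\le n(bk+\log_3K)$. So it takes polynomially many values, and $\eta+W\lambda\ge\eta-W/K>0$.

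For each $i_0$, we first build a deterministic monotone circuit for
$$\mathbf 1[i_0\text{ is the first low block}]\prod_iA(\xi_i).$$
Its sum edges also carry *labels*, which do not affect its value. On any input with nonzero value, the labels met by descending into nonzero children will multiply to $\lambda$.

The components are branching programs that read bits in a fixed order and have a nonnegative weight and a label on each transition. Such a program is a deterministic monotone circuit with indicator leaves. A program of polynomial size computes $A$ on one block, with label $\rho$ if the block is low and $1$ otherwise. It first counts how often each of the eight triples occurs in $t$. The counts determine whether the block is low. They also determine the factors of $H$, $C$ and $\rho$ that involve $t$, since these are symmetric in the triples. Every remaining factor depends only on $e$ or on the Hamming weight of one group. For $H$ these factors are $1+e$ and $3^{|p_j|}+K-1$.

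Now modify the circuit of Step 1. Each sum node owns the $d$ groups of block $i_0$ that supply its seed bits. Let $O(v)$ be the set of groups owned by $v$ and its descendants.

- For $i\ne i_0$, replace a leaf $\mathbf 1[x_i=\alpha]$ by the program for block $i$, with an additional label $(-1)^\alpha$ when the block is low. If $i<i_0$, give low blocks weight zero.
- Replace a leaf $\mathbf 1[x_{i_0}=\alpha]$ by a program reading only $(e,t)$ of block $i_0$. Its value is $K(1+e)\prod_jc(t_j)/N$ and its label is $(-1)^\alpha K^{-1}(1-e)\prod_jg(t_j)$.
- Give each sum edge $vu$ weight $1$ and label $\operatorname{sgn}w_{vu}$. On that edge, multiply $u$ by a program reading the groups in $O(v)\setminus O(u)$. Each bit equal to $1$ contributes weight $3$ and label $-1/3$. The program vanishes unless the parities of the groups owned by $v$ select this edge, a threshold comparison that needs constant width.

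The children of a product node have no common descendant, so their sets $O(\cdot)$ are disjoint and decomposability is preserved. Every branch of a sum node $v$ reads all of $O(v)$, so smoothness is preserved. The seed selects one branch, so the circuit is deterministic. The selected branches follow the walk of Step 1 with seed $y$, and every input bit is read once. Hence the value and the product of labels are as required.

To expose the label, make one copy of each node for each possible product of labels below it. These products are $0$ or $\pm3^{-j}$ with $0\le j\le n(bk+\log_3K)$. A copy computes the value of the node when that product occurs, and zero otherwise. For a product node it is a sum over pairs of copies of the children, and for a sum node it is a weighted sum of copies of the children. At most one copy of any node is nonzero on a given input, so these sums are deterministic. The size grows polynomially.

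Finally, add the root copies over all $(i_0,\lambda)$ with weights $(\eta+W\lambda)/T$, together with $\prod_iH(\xi_i)$ with weight $(1+\eta)/T$. The weights are positive and the summands have disjoint supports. By (8), the result computes $F/T$. ∎

### Proof of Theorem 2

An *$L$-rectangle* is a set $P\times P'\subseteq\{0,1\}^n$ with $|P|=|P'|=L$, taken with respect to some partition of the variables into two parts.

**Lemma 2.** *Let $L\ge3$, and let $q$ be computed by a monotone circuit of size $s$ on $\{0,1\}^n$. Then $q=q_0+q_1$, where $q_0\ge0$ is supported on at most $sL^3$ points and $q_1$ is a nonnegative combination of indicators of $L$-rectangles.*

*Proof.* Call a function *spread* if it is a nonnegative combination of indicators of $L$-element sets. Every nonnegative function on a finite set is a spread function plus a nonnegative remainder supported on fewer than $L$ points. To see this, repeatedly choose $L$ points of the support and subtract the least of their values from all of them.

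Let $q_v$ be the function computed at node $v$. Working upward, define $\tilde r_v$ to be $q_v$ at a leaf, $\sum_uw_{vu}r_u$ at a sum node, and $r_ur_{u'}$ at a product node. Split $\tilde r_v=g_v+r_v$ into a spread function and a remainder. Then $g_v=0$ at leaves, and the supports of all the $g_v$ have total size at most $s(L-1)^2$.

By induction, $q_v-r_v$ is a sum of terms $g_uo_{uv}$. Here $u$ ranges over $v$ and its descendants, and $o_{uv}\ge0$ is a function of the variables in $\operatorname{scope}(v)\setminus\operatorname{scope}(u)$. At sum nodes this follows from smoothness. At product nodes it follows from decomposability and the identity
$$q_uq_{u'}=r_ur_{u'}+(q_u-r_u)q_{u'}+r_u(q_{u'}-r_{u'}).$$
Thus $q=r_{\rm root}+\sum_ug_uo_u$. Split each $o_u$ into a spread function and a remainder. The products of two spread functions form $q_1$. What is left is supported on at most $(L-1)+s(L-1)^3\le sL^3$ points. ∎

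We now construct the distribution. Put
$$\gamma=\varepsilon/3,\qquad\tau^2=4\ln(2e/\gamma)+4,\qquad D=\lceil11\tau^2\rceil,$$
$$L=\lceil2n/\gamma\rceil,\qquad k=\lceil\gamma L^2\rceil,\qquad M=\lceil\tau^2k^2\rceil.$$
Choose $T_1,\dots,T_M\subseteq[n]$ independently and uniformly, and let
$$Q=M^{-1/2}\sum_j\chi_{T_j},\qquad U=\{x\ne0:|Q(x)|\ge\tau\}.$$
We claim that both of the following hold with probability tending to one.

(a) Every $L$-rectangle contains fewer than $\gamma L^2$ points of $U$.

(b) Every nonempty subfamily of at most $4D$ of the $T_j$ has a symmetric difference with at least two elements.

Property (b) fails with probability at most $(M+1)^{4D}(n+1)2^{-n}$, which tends to zero because $M=O(n^4)$.

For (a), fix distinct nonzero points $x^1,\dots,x^k$ and signs $\sigma_1,\dots,\sigma_k$. The variables $Z_j=\sum_i\sigma_i\chi_{T_j}(x^i)$ are independent, with mean $0$, second moment $k$ and magnitude at most $k$. Take $\lambda=\tau/(2\sqrt M)\le1/k$. Since $e^t\le1+t+t^2$ for $|t|\le1$, we have $\mathbb Ee^{\lambda Z_j}\le e^{\lambda^2k}$, and so
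$$\mathbb P\Big[\sum_i\sigma_iQ(x^i)\ge\tau k\Big]\le e^{M\lambda^2k-\lambda\tau k\sqrt M}=e^{-\tau^2k/4}.$$
There are at most $2^{n(L+1)}\le e^{nL}$ rectangles. Each offers at most $\binom{L^2}k2^k\le(2e/\gamma)^k$ choices of points and signs. Hence (a) fails with probability at most $e^{nL-k}\le e^{-nL}$.

Fix sets satisfying (a) and (b), and take expectations over uniform $x$. By (b), for $j\le2D$ the number $M^j\,\mathbb EQ^{2j}$ counts the sequences in $[M]^{2j}$ in which every index occurs an even number of times. Counting pairings, and using $M\ge2D$, gives
$$\mathbb EQ^{4D}\le(4D)^{2D},\qquad V:=\mathbb EQ^{2D}\ge\frac{(2D-1)!!}{2^D}\ge\Big(\frac D{2e}\Big)^D\ge(2\tau^2)^D.$$
Define $f=2^{-n}Q^{2D}/V$. Expanding the power shows that its Fourier coefficients are nonnegative and that at most $M^{2D}$ are nonzero. By (b), those of singletons vanish. This proves part 1.

For part 2, the moment bounds give $f(\{|Q|<\tau\})\le2^{-D}\le\gamma$. With Cauchy–Schwarz, they also give, for every set $E$,
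$$f(E)\le(4D)^D\sqrt{|E|\,2^{-n}}.\tag{9}$$
Let a monotone circuit of size $s$ compute a PMF $q$ with $d(f,q)\le1-\varepsilon$. Apply Lemma 2, and let $E$ be the support of $q_0$ together with the point $0$. Since $q_1$ has mass at most one, (a) gives $q(U\setminus E)\le q_1(U)\le\gamma$. Therefore
$$3\gamma\le\sum_x\min\{f(x),q(x)\}\le f(E)+f(\{|Q|<\tau\})+q(U\setminus E)\le f(E)+2\gamma.$$
By (9), $sL^3+1\ge|E|\ge\gamma^2(4D)^{-2D}2^n$. Since $L=O(n)$, this gives $s=\Omega(2^n/n^3)$. ∎

### Proof of Lemma 1

Put $A=(G_0+G_1)/2$ and $B=(G_0-G_1)/2$, so that $|B|\le\delta A$. Replace each leaf $l$ by $l(0)G_0+l(1)G_1$, and let $F_v$ be the function now computed at node $v$. By Fact 1, the root computes the CDF of $Y$.

Let $\mu_v$ be the sum of the original node $v$ over all assignments to its scope. Put
$$A_v=\prod_{i\in\operatorname{scope}(v)}A(y_i),\qquad D_v=F_v-\mu_vA_v.$$
At a leaf, a sum node and a product node respectively, $D_v$ equals
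$$(l(0)-l(1))B,\qquad\sum_uw_{vu}D_u,\qquad\mu_uA_uD_{u'}+\mu_{u'}D_uA_{u'}+D_uD_{u'}.$$
In the same three cases, define the number $d_v$ to be
$$\delta\,|l(0)-l(1)|,\qquad\sum_u|w_{vu}|d_u,\qquad|\mu_u|d_{u'}+|\mu_{u'}|d_u+d_ud_{u'}.$$
Let $W_v$ be the absolute mass at $v$. Since $|\mu_v|\le W_v$, induction gives $d_v\le W_v\big((1+\delta)^{|\operatorname{scope}(v)|}-1\big)$. At the root this is at most $2n\delta W=1$.

We compute $A_v$ and $P_v^\pm=d_vA_v\pm D_v$ without subtraction. At a leaf, all three are nonnegative univariate functions. At a sum node, $A_v=A_u$ for any child $u$, and
$$P_v^\pm=\sum_u|w_{vu}|\,P_u^{\pm\operatorname{sgn}w_{vu}}.$$
At a product node, $A_v=A_uA_{u'}$, and
$$P_v^\pm=|\mu_u|A_uP_{u'}^{\pm\operatorname{sgn}\mu_u}+|\mu_{u'}|P_u^{\pm\operatorname{sgn}\mu_{u'}}A_{u'}+\tfrac12\big(P_u^+P_{u'}^\pm+P_u^-P_{u'}^\mp\big).$$
Terms with coefficient zero are omitted. These recurrences form a smooth, decomposable, monotone circuit of size $O(s)$. At the root $\mu_v=1$, so the CDF of $Y$ is the nonnegative combination $(1-d_v)A_v+P_v^+$. ∎
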